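# Conditionally Optimal Kernel Exponents for Partial Fair Allocation with $K_r$-Free Conflicts

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial conflict-free fair allocation, $n$ agents must receive disjoint independent sets of a conflict graph, each of utility at least $\eta$ to its owner. Bandopadhyay et al. [arXiv'24] gave a kernel with $O(n(r+\eta n)^r)$ jobs for $K_r$-free conflict graphs. We determine how far this problem can be compressed, for every fixed $r\ge3$ and assuming $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$. We give a kernel with at most $n\eta^{r-1}$ jobs and, up to a logarithmic factor,
$$\min\{\,n\eta^{2r-3}+n^3\eta^2,\ \ n^2\eta^{2r-3}\,\}$$
bits. Under the assumption, the resulting exponent of $\eta$ is optimal on instances with $n\le\eta^\beta$, for every fixed $\beta\ge0$. The case of one agent shows, under the same assumption, that Independent Set on $K_r$-free graphs has no compression to $O(k^{2r-3-\varepsilon})$ bits. This matches the classical kernel obtained from Ramsey's theorem.

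## 1 Introduction

Jobs that are to be shared among workers often cannot be combined freely. Two of them may occupy the same time slot or require presence at different places. Chiarelli et al. [6] modelled such restrictions by a conflict graph and asked for an allocation that maximizes the utility of the least satisfied agent. Our work builds on the parameterized study of this model by Bandopadhyay, Banik, Gupta, Jain, Sahu, Saurabh and Tale [2]. We consider their partial variant, in which jobs may stay unassigned.

> **Partial Conflict-free Fair Allocation (P-CFFA)**
>
> **Input:** A set $\mathcal I$ of jobs, a conflict graph $\mathcal H$ on $\mathcal I$, a set $\mathcal A$ of $n$ agents with additive utilities $\mathsf{ut}_a\colon\mathcal I\to\mathbb Z_{\ge0}$, and an integer target $\eta\ge1$.
>
> **Question:** Are there pairwise disjoint independent sets $(S_a)_{a\in\mathcal A}$ of $\mathcal H$, called bundles, with $\mathsf{ut}_a(S_a)\ge\eta$ for every $a$?

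An agent *likes* a job if her utility for it is positive. We always assume that a bundle contains only jobs its owner likes.

A *compression* is a polynomial-time algorithm that turns an instance into an equivalent instance of some fixed language, with length bounded in terms of the parameters. It is a *kernel* if the output is an instance of the same problem. Throughout, $r\ge3$ is fixed, and $\alpha(G)$ is the independence number of $G$.

The marking procedure of [2] reduces an instance with a $K_r$-free conflict graph to $O(n(r+\eta n)^r)$ jobs. It rests on the Erdős–Szekeres bound [10], which we use in the following form.

**(R)** For $t\ge2$, every $K_t$-free graph with at least $k^{t-1}$ vertices has an independent set of size $k$.

No lower bound accompanies this kernel. The question is already interesting for one agent with unit utilities, which is Independent Set with $k=\eta$. By (R), a $K_r$-free no-instance has fewer than $k^{r-1}$ vertices (see, e.g., [4]) and maximum degree below $k^{r-2}$. This gives a kernel with $O(k^{2r-3}\log k)$ bits.

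Bradač [5] recently proved that the exponent in (R) is sharp. That shows these particular reduction rules can do no better, but it says nothing about other algorithms. Our first result applies to all of them.

**Theorem 1.** *Let $\varepsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, Independent Set on $K_r$-free graphs has*

1. *no compression with $O(k^{2r-3-\varepsilon})$ bits;*
2. *no kernel that outputs a $K_r$-free graph on $O(k^{r-1-\varepsilon})$ vertices and a parameter $k'=O(k)$; and*
3. *no kernel with $O(k^{r-3/2-\varepsilon})$ vertices, whatever the output parameter.*

The closest earlier result is due to Araújo et al. [1]. They showed that a kernel of a restricted type, called a *lop-kernel*, with $O(k^{r-1-\varepsilon})$ vertices would improve the approximation ratio that follows from (R). Bonnet [3] proved that the exponent of this ratio is optimal for $r=3$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$, and obtained a weaker bound for $r\ge4$. These arguments count vertices and cover only lop-kernels. Koana et al. [13] proved a $k^{2-\varepsilon}$ size lower bound on a different class, the graphs of constant closure. We know of no earlier superquadratic lower bound for unrestricted compressions on $K_r$-free graphs.

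Next, we turn to many agents. Here the kernel of [2] can be improved, so that the number of jobs becomes linear in $n$.

**Theorem 2.** *P-CFFA on $K_r$-free conflict graphs has a kernel with at most $n\eta^{r-1}$ jobs and $O(B\log(2n\eta))$ bits, where*
$$B=\min\{\,n\eta^{2r-3}+n^3\eta^2,\ \ n^2\eta^{2r-3}\,\}.$$
*The kernel keeps $\eta$ and does not increase $n$.*

For $n=\eta^\beta$ we have $B=\Theta(\eta^{\theta_r(\beta)})$, where $\theta_r$ is the following piecewise linear function.

| Range of $\beta$ | Order of $B$ | $\theta_r(\beta)$ |
|---|---|---|
| $0\le\beta\le r-\frac52$ | $n\eta^{2r-3}$ | $\beta+2r-3$ |
| $r-\frac52\le\beta\le2r-5$ | $n^3\eta^2$ | $3\beta+2$ |
| $\beta\ge2r-5$ | $n^2\eta^{2r-3}$ | $2\beta+2r-3$ |

Our last theorem shows that all three pieces are inherent in the problem.

**Theorem 3.** *Let $\beta\ge0$ and $\varepsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, P-CFFA on $K_r$-free conflict graphs with $n\le\eta^\beta$ has no compression with $O(\eta^{\theta_r(\beta)-\varepsilon})$ bits.*

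Taking $\beta=1$, the optimal exponent for the single parameter $n+\eta$ is $\max\{5,2r-2\}$, under the same assumption.

Our lower bounds follow the composition method of Fortnow and Santhanam [11] and Dell and van Melkebeek [9], developed further in [8, 12]. Kratsch [14] used Ramsey graphs in a composition, substituting instances for vertices. We need to store information on the *edges*, and to read one chosen edge with an independent set barely larger than those the Ramsey graph already has. The usual selection gadget, a large clique, is forbidden. We replace it by a gadget built from copies of a maximum independent set.

## 2 Proof of Theorem 1

We first develop the tools, in enough generality to serve Section 4 as well.

**Compositions.** A *clause* has one, two or three literals on distinct variables. Let $\mathcal C$ be the set of all $O(N^3)$ clauses on $x=(x_1,\dots,x_N)$. A *formula* is a subset of $\mathcal C$.

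Given a positive integer constant $d$, let $q=2^b$ be the least power of two with $q\ge N^d$. We take $N$ large. We write $O^*(f)$ for $O(f\cdot N^\gamma)$, where $\gamma$ may depend on $r$ and $\beta$ but **not on $d$**. In particular, $\log q=O^*(1)$.

A parameterized problem has a *composition of degree $\theta$* if, for every $d$, there are a polynomially bounded $T=T(N)=\Omega(q^\theta)$ and an algorithm with the following properties.

- It runs in polynomial time, with polynomial advice depending only on $N$.
- It maps any $T$ formulas to one instance with parameter $O^*(q)$.
- This instance is a yes-instance exactly when at least one of the formulas is satisfiable.

The next lemma is the argument of [9, 11]. We include it because our compositions use advice.

**Lemma 4.** *If a problem with parameter $k$ has a composition of degree $\theta$ and a compression with $O(k^{\theta-\varepsilon})$ bits, where $0<\varepsilon<\theta$, then $\mathsf{NP}\subseteq\mathsf{coNP/poly}$.*

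*Proof.* Composing and then compressing gives a string of length $O(q^\theta N^{\gamma\theta-d\varepsilon})$. Fix $d>\gamma\theta/\varepsilon$. For large $N$ this length is less than $T$, so there are fewer than $2^T$ possible outputs.

Let $U$ be a nonempty set of unsatisfiable formulas. Some output has at least $(|U|/2)^T$ preimages in $U^T$. Hence at least half of $U$ occurs in these preimages. Record this output, remove those formulas from $U$, and repeat. Starting with all unsatisfiable formulas, we record at most $|\mathcal C|+1$ strings, all of them no-instances.

A formula is now unsatisfiable if and only if it belongs to a tuple mapped to a recorded string. With these strings as further advice, we obtain $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, which is equivalent to the claim. ∎

We also use a standard encoding of circuits. A condition computed by a circuit with $S$ gates and inputs can be expressed by $O(S)$ clauses with existentially quantified auxiliary variables. By distributing the occurrences of each variable along a chain of equal copies, we may assume that every variable occurs in $O(1)$ clauses.

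**The Ramsey graph.** A *point* of a vector space is a one-dimensional subspace. A *flag* is a pair $(\xi,\zeta)$ of points of $\mathbb F_q^r$ with $\xi\perp\zeta$ under the standard bilinear form. There is an *arc* from $(\xi,\zeta)$ to $(\xi',\zeta')$ if $\xi\perp\zeta'$ and $\xi'\not\perp\zeta$.

**Proposition 5** (Bradač [5, Lemma 2.12], as applied in the proof of his Theorem 1.1). *There is a constant $C=C(r)$ such that, for every sufficiently large power of two $q$, the following holds for some integer $h=\Theta(q\log^2q)$. At most $(Cq^{r-1})^h$ sequences of $h$ flags have no arc from an earlier term to a later one.*

The next lemma follows Bradač's sampling and dimension arguments. We restrict the flags slightly to obtain the map $\pi$, which Section 4 needs.

**Lemma 6.** *There is a graph $\Gamma$ with $\Theta(hq^{r-2})$ vertices and $\alpha(\Gamma)<h$, together with a map $\pi$ from its vertices to the points of $\mathbb F_q^{r-1}$, such that the image of every $t$-clique spans a subspace of dimension $t$. In particular, $\Gamma$ is $K_r$-free.*

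*Proof.* There are at least $q^{r-1}\cdot q^{r-2}$ flags in which the last coordinate of $\zeta$ is nonzero. Sample $\mu=\lfloor hq^{r-2}/(3C)\rfloor$ of them uniformly and independently. Let $\Gamma$ have vertex set $[\mu]$, and join $i<j$ if there is an arc from the $i$th flag to the $j$th. The expected number of independent $h$-sets is at most
$$\binom{\mu}{h}\left(\frac{Cq^{r-1}}{q^{2r-3}}\right)^h\le(e/3)^h<1.$$
Fix an outcome with none. Obtain $\pi(i)$ by deleting the last coordinate of the point $\xi$ of the $i$th flag.

Consider a $t$-clique, $t\ge1$. Represent its flags, in order, by vectors $(\xi_1,\zeta_1),\dots,(\xi_t,\zeta_t)$. Then $\xi_i\perp\zeta_j$ exactly when $i\le j$.

Suppose that a nontrivial combination $\sum_i\lambda_i\xi_i$ vanishes on the first $r-1$ coordinates. It is orthogonal to $\zeta_t$, whose last coordinate is nonzero, so it is the zero vector. Let $j$ be the largest index with $\lambda_j\ne0$. Then $j\ge2$, and pairing with $\zeta_{j-1}$ gives $\lambda_j\langle\xi_j,\zeta_{j-1}\rangle=0$, a contradiction. The case $t=1$ also shows that $\pi$ is well defined. ∎

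**Labelled instances.** In a *labelled graph*, each vertex carries at most one label $[z=\sigma]$, where $z$ is a Boolean variable and $\sigma\in\{0,1\}$. Vertices with the same label must be non-adjacent. Under an assignment to the variables, a vertex is *present* if it is unlabelled or its label is true.

A *labelled instance* is an instance of P-CFFA with a labelled conflict graph, in which each agent has her own positive integer *demand* in place of $\eta$. It is *solvable* if, under some assignment, all demands can be met with present jobs. An agent *uses* $z$ if she likes a job whose label involves $z$. The instance is *$(L,M)$-bounded* if:

- every demand is at most $M$;
- every agent uses at most $L$ variables, and every variable is used by at most $M$ agents; and
- every agent who uses a variable has utility less than $M$ for each independent set of the whole conflict graph.

**Lemma 7.** *Given a $K_r$-free $(L,M)$-bounded labelled instance and an integer $\eta\ge(L+1)M$, one can construct a $K_r$-free instance of P-CFFA with target $\eta$ that is a yes-instance exactly when the labelled instance is solvable. At most one agent is added per variable.*

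*If there is a single agent and all utilities are $1$, one can instead construct an equivalent instance of Independent Set on a $K_r$-free graph with $k\le(L+1)M$. Both constructions take time polynomial in $M$ and the input size.*

*Proof.* Whenever agent $a$ uses $z$, add two *tokens* $t(a,z,0)$ and $t(a,z,1)$, each of utility $M$ to her, and raise her demand by $M$. Join $t(a,z,\sigma)$ to all tokens $t(a',z,1-\sigma)$, including the one with $a'=a$, and to all jobs labelled $[z=1-\sigma]$. The neighborhood of each token is independent, so the graph stays $K_r$-free.

For each variable $z$ used by $D_z\ge1$ agents, add an *umpire* with demand $D_z$ and utility $1$ for each token of $z$. Here and below, unspecified utilities are zero.

Suppose that all demands are met. The umpire of $z$ must hold all tokens of $z$ with one value $\sigma$. Assign the other value to $z$. An original agent can hold at most one token per variable. By the third boundedness condition, she must hold one for every variable she uses. These tokens agree with the assignment. Hence the original jobs in her bundle are present, and they meet her original demand.

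Conversely, given a solution of the labelled instance, give each agent her tokens that agree with the assignment. Give the remaining tokens to the umpires.

All demands are now at most $(L+1)M$. To make them equal to $\eta$, give each agent a private isolated job whose utility is $\eta$ minus her demand.

With a single agent, omit the umpires and this last step, since her own tokens define the assignment. Replace each token by $M$ pairwise non-adjacent twins of utility $1$. This changes neither the clique number nor the maximum utility of an independent set. ∎

**Pointers.** Let $G$ be a graph with a maximum independent set $I$, and let $\emptyset\ne W\subseteq V(G)\setminus I$. A *naming* is a map $\nu\colon W\to\{0,1\}^\ell$ whose nonempty preimages of single strings are independent sets of a common size $g$. We call these sets *classes*.

Let $u$ be a vector of $\ell$ distinct variables. The *pointer* on $u$ is the following labelled graph.

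- It contains a copy of $G[W]$, whose vertices are called *cells*.
- For every $i\in[\ell]$ and $\sigma\in\{0,1\}$, it contains two copies of $I$ labelled $[u_i=\sigma]$. Their vertices are called *guards*.
- A guard that copies $w\in I$ and has label $[u_i=\sigma]$ is adjacent to the cell $v$ exactly when $vw\in E(G)$ and $\nu(v)_i\ne\sigma$. Guards have no other neighbors.

Sending each copy to its original is a homomorphism to $G$. The independence number of the whole pointer is at most $(4\ell+1)|I|$. Its *level* is $2\ell|I|+g$. We also write $u$ for the value assigned to this vector.

**Lemma 8.** *An independent set of present vertices of a pointer has size at most the level. The level is attained if and only if $\nu^{-1}(u)\ne\emptyset$. In that case the only set attaining it consists of the cells $\nu^{-1}(u)$ and all present guards.*

*Proof.* We use a classical exchange property. Every independent $Y\subseteq W$ has at least $|Y|$ neighbors in $I$, because otherwise $(I\setminus N(Y))\cup Y$ would be a larger independent set.

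Let $S$ be an independent set of present vertices, and let $X$ be its set of cells. Put $X_i=\{v\in X:\nu(v)_i\ne u_i\}$. At least $2|X_i|$ of the $2|I|$ present guards for coordinate $i$ have a neighbor in $X_i$. The sets $X_i$ cover $X\setminus\nu^{-1}(u)$, so
$$|S|\le2\ell|I|+|X|-2\sum_i|X_i|\le2\ell|I|+|X\cap\nu^{-1}(u)|-|X\setminus\nu^{-1}(u)|.$$
This is at most the level. Equality forces $X$ to be the nonempty class $\nu^{-1}(u)$, and $S$ to contain all present guards. Conversely, no present guard is adjacent to that class. ∎

**Tests.** A labelled graph *tests* a condition at *level* $\lambda$ if, under every assignment, its present vertices have independence number at most $\lambda$, with equality exactly when the condition holds. A disjoint union of tests is a test for the conjunction, at the sum of the levels.

Delete edges of $\Gamma$ for as long as this does not increase the independence number. Call the resulting graph $\Gamma_0$, and put $\alpha=\alpha(\Gamma_0)<h$. It has the following standard property of $\alpha$-critical graphs. For distinct vertices $v,v'$,
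$$vv'\in E(\Gamma_0)\iff\alpha\big(\Gamma_0-(N[v]\cup N[v'])\big)=\alpha-1.\tag{1}$$
Indeed, $v$ can be added to any independent set of the graph on the right, so its independence number is at most $\alpha-1$. If $v,v'$ are non-adjacent, both can be added, so it is at most $\alpha-2$. If they are adjacent, deleting $vv'$ creates an independent set of size $\alpha+1$ containing both, and its other vertices attain $\alpha-1$.

Fix a maximum independent set $I$ of $\Gamma_0$ and put $W=V(\Gamma_0)\setminus I$. Let $\vec E$ be the set of ordered pairs of adjacent vertices of $\Gamma_0[W]$. Turán's theorem gives
$$|\vec E|\ge|W|^2/\alpha-|W|=\Omega(hq^{2r-4})=\Omega(q^{2r-3}).$$
Identify the vertices of $W$ with distinct strings of length $\ell=O(\log q)$. In the rest of this section, pointers are built from $\Gamma_0$ with this naming. Their level is $\lambda=2\ell\alpha+1$.

**Lemma 9.** *Let $u,u'$ be disjoint vectors of $\ell$ variables each. Each condition below has a $K_r$-free test, constructible in polynomial time from $\Gamma_0$, $I$ and the condition. The level of the test and the independence number of its whole graph are $O^*(q)$.*

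1. *A given clause is satisfied.*
2. *$u,u'\in W$ and $(u,u')\notin F$, for a given $F\subseteq\vec E$.*
3. *$u,u'\in W$ and $u\ne u'$.*
4. *$(u,u')\in\vec E$.*

*Proof.* (1) Label three consecutive vertices of a five-cycle with the literals, deleting the surplus vertices if the clause is shorter. If no literal is true, only an edge remains. Otherwise the present vertices have independence number $2$.

(2) Take a pointer on $u$ and one on $u'$. For each $(v,v')\in F$, join cell $v$ of the first to cell $v'$ of the second. By Lemma 8, this tests the condition at level $2\lambda$. The graph has a homomorphism to $\Gamma_0$, so it is $K_r$-free.

(3) Take the same two pointers, and instead join the two copies of each cell. The level is again $2\lambda$. The new edges form a matching between the pointers and lie in no triangle.

(4) Take a copy $\Gamma^*$ of $\Gamma_0$. For each of $u$ and $u'$, add two pairs of pointers on that vector.

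- In both pointers of the first pair, join each cell $v$ to the neighbors of $v$ in $\Gamma^*$.
- In both pointers of the second pair, join each cell $v$ to $v$ itself in $\Gamma^*$.

Edges of the second kind lie in no triangle. Without them the graph has a homomorphism to $\Gamma_0$. Hence it is $K_r$-free.

Let $S$ be an independent set of present vertices. If $S$ misses the level in both pointers of some pair, then $|S|\le8\lambda+\alpha-2$. Otherwise, Lemma 8 shows that $u,u'\in W$ and that $S$ avoids $N[u]\cup N[u']$ in $\Gamma^*$. In that case,
$$|S|\le8\lambda+\alpha\big(\Gamma_0-(N[u]\cup N[u'])\big)\le8\lambda+\alpha-1.$$
The middle quantity is attainable whenever $u,u'\in W$. So the graph tests, at level $8\lambda+\alpha-1$, that $u,u'\in W$ satisfy the right side of (1). Its disjoint union with the test from item 3 tests $(u,u')\in\vec E$.

Each test in items 2–4 consists of at most ten pointers and at most one copy of $\Gamma_0$. This gives the bound $O(\ell h)=O^*(q)$. ∎

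**Construction.** We now prove Theorem 1. The advice consists of $\Gamma_0$ and $I$. The input is one formula $\varphi_f$ for each $f\in\vec E$. For $c\in\mathcal C$, put $F_c=\{f\in\vec E:c\in\varphi_f\}$.

Introduce the variables $x$, vectors $u,u'$, and a vector $u^c$ for each $c\in\mathcal C$. Take the disjoint union of tests for the following conditions.

- **(a)** $(u,u')\in\vec E$.
- **(b)** For every $c\in\mathcal C$, we have $u,u^c\in W$ and $(u,u^c)\notin F_c$.
- **(c)** For every $c\in\mathcal C$, either $x$ satisfies $c$ or $u^c=u'$.

Condition (c) is expressed by $O(N^3\ell)$ clauses with auxiliary variables, and each clause gets its own test. A single agent has utility $1$ for every vertex. Her demand is the sum of the levels.

**Correctness.** The instance is solvable exactly when some assignment satisfies (a)–(c). Given such an assignment, let $f=(u,u')$. If $x$ falsifies $c$, then $u^c=u'$, so (b) gives $c\notin\varphi_f$. Thus $x$ satisfies $\varphi_f$.

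Conversely, let $x$ satisfy $\varphi_f$, and set $(u,u')=f$. Set $u^c=u'$ if $x$ falsifies $c$, and $u^c=u$ otherwise. Since $(u,u)\notin\vec E$, all three conditions hold.

**Size.** There are $O^*(1)$ tests and variables, so the instance is $(O^*(1),O^*(q))$-bounded. Lemma 7 turns it into an instance of Independent Set on a $K_r$-free graph with $k=O^*(q)$. This is a composition of degree $2r-3$, and Lemma 4 proves item 1 of the theorem.

Consider the output of a kernel as in item 2. If it has a vertex of degree at least $(k')^{r-2}$, it is a yes-instance by (R). Otherwise it has $O(k^{2r-3-\varepsilon})$ edges, and its adjacency lists contradict item 1. For a kernel as in item 3, we may assume that $k'$ is at most the number of output vertices. Its adjacency matrix then contradicts item 1. ∎

## 3 Proof of Theorem 2

We use the expansion lemma.

**Proposition 10** ([7, Lemma 2.18]). *Let $\ell\ge1$. Consider a bipartite graph with nonempty sides $X,Y$, where $|Y|\ge\ell|X|$ and $Y$ has no isolated vertex. In polynomial time one can find nonempty sets $X'\subseteq X$ and $Y'\subseteq Y$ such that $N(Y')\subseteq X'$ and the vertices of $X'$ have pairwise disjoint sets of $\ell$ neighbors in $Y'$.*

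**Algorithm.** Repeatedly apply the first of the following rules that changes the instance. Here $n$ is the current number of agents. If no agent remains, output a trivial yes-instance with target $\eta$.

1. Lower all utilities above $\eta$ to $\eta$. Delete each job that nobody likes, and each edge whose ends are not liked by a common agent.
2. Let either $Y=\mathcal I$ and $\ell=\eta^{r-1}$, or let $Y$ be the neighborhood of a job and $\ell=\eta^{r-2}$. If $|Y|\ge n\ell$, apply Proposition 10 to the graph that joins each agent to the jobs she likes in $Y$. Delete the agents $X'$ and the jobs $Y'$.
3. Let $\mathcal H_a$ be the subgraph induced by the jobs that $a$ likes. Delete $a$ if $\mathcal H_a$ has more than $n\eta+\eta^{r-1}$ vertices or more than $(n\eta)^2+(n\eta+\eta^{r-1})\eta^{r-2}$ edges.

This takes polynomial time, and the conflict graph stays $K_r$-free.

**Correctness.** Rule 1 is safe because bundles need only contain liked jobs, and a job of utility $\eta$ already satisfies its owner.

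In Rule 2, any $\ell$ jobs of $Y$ contain an independent set of size $\eta$. This follows from (R), since neighborhoods are $K_{r-1}$-free. So all agents of $X'$ can be satisfied from $Y'$. No other agent likes a job of $Y'$, and hence the rule is safe.

For Rule 3, suppose that the agents other than $a$ can be satisfied. With inclusion-minimal bundles they use at most $n\eta$ jobs in total. Let $Z$ be the set of unused vertices of $\mathcal H_a$.

Suppose that $Z$ contains no independent set of size $\eta$. By (R), we have $|Z|<\eta^{r-1}$, and every job has fewer than $\eta^{r-2}$ neighbors in $Z$. Then $\mathcal H_a$ has at most $n\eta+\eta^{r-1}$ vertices. At most $(n\eta)^2$ of its edges avoid $Z$, and at most $(n\eta+\eta^{r-1})\eta^{r-2}$ meet $Z$. This contradicts the condition of the rule. Hence $a$ can be satisfied from $Z$, and the rule is safe.

**Size.** When Rule 2 does not apply, there are fewer than $n\eta^{r-1}$ jobs, each of degree less than $n\eta^{r-2}$. So the number of edges and the number of utility entries are both at most $n^2\eta^{2r-3}$.

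For the other bound, observe that
$$n\eta^{r-1}=(n\eta)\,\eta^{r-2}\le n^2\eta^2+\eta^{2r-4}.$$
By Rule 1, every edge lies in some $\mathcal H_a$. Rule 3 and the last inequality therefore leave $O(n^3\eta^2+n\eta^{2r-3})$ edges. The same bound holds for the at most $n^2\eta^{r-1}$ utility entries. Each edge and each entry takes $O(\log(2n\eta))$ bits. ∎

## 4 Proof of Theorem 3

The case $\beta=0$ is Theorem 1. Let $\beta>0$ and put $J=\lceil q^\beta\rceil$. We have
$$\theta_r(\beta)=\max\big\{\,\beta+2r-3,\ \ 2\beta+2+\min\{\beta,2r-5\}\,\big\}.$$
By Lemma 4, it suffices to give a composition for each of these two degrees.

In both cases we construct a $K_r$-free $(L,M)$-bounded labelled instance with $L=O^*(1)$, $M=O^*(q)$, and $O^*(J)$ agents and variables. Lemma 7 then produces an instance with $n=O^*(J)$ agents. We apply it with
$$\eta=\max\{(L+1)M,\ \lceil n^{1/\beta}\rceil\}=O^*(q),$$
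which ensures $n\le\eta^\beta$.

### 4.1 Degree $\beta+2r-3$

Split $J|\vec E|$ formulas into $J$ groups of equal size. Apply the composition of Section 2 to each group, obtaining instances $(G_j,k_j)$ of Independent Set.

Take the disjoint union of the graphs $G_j$. Agent $j$ has demand $k_j$ and utility $1$ for each vertex of $G_j$. Add $J-1$ isolated jobs, each of which has utility $k_j$ to agent $j$, for every $j$. No labels are needed.

Some agent receives none of the added jobs, while any $J-1$ agents can be satisfied with them. So the instance is solvable exactly when some $(G_j,k_j)$ is a yes-instance.

### 4.2 Degree $2\beta+2+\min\{\beta,2r-5\}$

Here the formulas are stored in dense bipartite graphs, each liked by an agent called a *reader*. Other agents, called *sweepers*, can be forced to take all but two prescribed jobs of one reader. She is then satisfied only if these two jobs are non-adjacent. The map $\pi$ lets many such bipartite graphs overlap without creating a $K_r$.

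**Addresses.** Take $\Gamma$ and $\pi$ from Lemma 6, and a maximum independent set $I$ of $\Gamma$. For each point $p$ of $\mathbb F_q^{r-1}$, the set $\pi^{-1}(p)$ is independent, so it has fewer than $h$ vertices.

Call $p$ *rich* if $|\pi^{-1}(p)\setminus I|\ge q$. There are at most $2q^{r-2}$ points. So at most $h+2q^{r-1}=o(hq^{r-2})$ vertices lie in $I$ or map to points that are not rich. Hence there are $\Omega(q^{r-2})$ rich points.

For each rich $p$, choose $q=2^b$ vertices of $\pi^{-1}(p)\setminus I$ and denote them by $(p,s)$, where $s\in\{0,1\}^b$. Let $W$ now be the set of all chosen vertices.

For a uniformly random invertible matrix $Q$ and any points $p,p'$,
$$\Pr[\,p\perp Qp'\,]=\frac{q^{r-2}-1}{q^{r-1}-1}\ge\frac1{2q}.$$
Fix $Q$ such that $\Omega(q^{2r-5})$ ordered pairs of rich points satisfy $p\perp Qp'$. Let $\mathcal P$ consist of $J$ such pairs, or of all of them if there are fewer.

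An *address* is a tuple $(p,j,s,p',j',s')$ with $(p,p')\in\mathcal P$, $j,j'\in[J]$ and $s,s'\in\{0,1\}^b$. The number of addresses is
$$T=|\mathcal P|J^2q^2=\Omega\big(q^{2\beta+2+\min\{\beta,2r-5\}}\big).$$
All the objects above are part of the advice. The input is one formula for each address.

**Construction.** For each clause $c\in\mathcal C$ we build a separate *block*.

- *Shelves.* Take $J$ left copies and $J$ right copies of $\Gamma[W]$, called shelves. Join cell $(p,s)$ of left shelf $j$ to cell $(p',s')$ of right shelf $j'$ exactly when $(p,j,s,p',j',s')$ is an address whose formula contains $c$.
- *Readers.* For each $(p,p')\in\mathcal P$, add a reader with demand $2$. She has utility $1$ for the cells $(p,\cdot)$ on all left shelves and the cells $(p',\cdot)$ on all right shelves.
- *Sweepers.* Each shelf has sweepers numbered $0,\dots,b$. Sweeper $i$ has a pointer built from $\Gamma$ and $I$ with the naming
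$$\nu_i(p,s)=(p,s_1,\dots,s_i),$$
where $p$ is written as a string of fixed length $O(\log q)$. The classes are independent and have size $2^{b-i}$. The pointer has the shelf as its cells, but has its own guards and its own variable vector. The sweeper has utility $1$ for every vertex of her pointer, and her demand is its level.
- *Switches.* Each sweeper also has her own variable $y$ and a private isolated job labelled $[y=0]$, whose utility equals her demand. She is *active* if $y=1$.

Introduce global variables for $x$ and for the binary code of a tuple $(p,j,s,p',j',s')$. The *control condition* requires that this tuple is an address, and that the following holds in the block of every clause $c$.

- If $x$ satisfies $c$, no sweeper is active.
- If $x$ falsifies $c$, the active sweepers on the left are exactly:
  - sweeper $0$ of each shelf other than $j$, whose vector must be $p$; and
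  - each sweeper $i\in[b]$ of shelf $j$, whose vector must be $(p,s_1,\dots,s_{i-1},1-s_i)$.

  The same holds on the right, with $p',j',s'$.

There are $O^*(J)$ sweepers, and $|\mathcal P|\le J$. So the control condition has a circuit of size $O^*(J)$. Express it by $O^*(J)$ clauses in which each variable occurs $O(1)$ times.

For each of these clauses, add an agent with demand $1$. For each literal of her clause, she has a private isolated job of utility $1$ labelled with that literal. These agents can all be satisfied exactly when all their clauses hold.

**Claim 11.** *The conflict graph is $K_r$-free.*

*Proof.* A shelf together with all its guards has a homomorphism to $\Gamma$, and a guard has neighbors only in its own shelf. So no $K_r$ contains a guard.

A clique of cells lies in one left shelf and one right shelf of a block. Suppose that it has $t$ cells on the left and $t'$ on the right. By Lemma 6, their images under $\pi$ span subspaces $U,U'\subseteq\mathbb F_q^{r-1}$ of dimensions $t$ and $t'$. Edges between the two sides arise only from pairs in $\mathcal P$, so $U\perp QU'$. Therefore $t+t'\le r-1$. ◇

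**Claim 12.** *The instance is solvable if and only if some input formula is satisfiable.*

*Proof.* Suppose that the control condition holds with address $(p,j,s,p',j',s')$, and that $x$ falsifies $c$. Every string other than $s$ has a unique first position at which it differs from $s$. So, in the block of $c$, the classes named by the active left sweepers are pairwise disjoint. They cover exactly the left cells $(p,\cdot)$ other than cell $(p,s)$ of shelf $j$. The analogous statement holds on the right. Call the two uncovered cells *addressed*.

Suppose first that the instance is solvable. The clause agents enforce the control condition. Let $\varphi$ be the formula at the encoded address, and let $c$ be any clause falsified by $x$. The private job of an active sweeper is absent, so by Lemma 8 she holds her entire named class. In the block of $c$, reader $(p,p')$ must therefore take the two addressed cells. They are non-adjacent, which means that $c\notin\varphi$. Hence $x$ satisfies $\varphi$.

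Conversely, let $x$ satisfy the formula $\varphi$ at address $(p,j,s,p',j',s')$. Set the remaining variables so that the control condition and its clauses hold, and satisfy the clause agents. Each inactive sweeper takes her private job. Each active sweeper takes her named class and her present guards. If $x$ falsifies $c$, reader $(p,p')$ of its block takes the two addressed cells, which are non-adjacent because $c\notin\varphi$.

Every remaining reader has a side, left or right, on which none of her cells has been assigned so far. Indeed, either her block has no active sweeper, or her pair differs from $(p,p')$ in some coordinate. Number the readers of each block by distinct elements of $[J]$. A remaining reader with number $i$ takes two of her cells from shelf $i$ on such a side. The two cells have the same image under $\pi$, so they are non-adjacent. Different remaining readers use different shelves, so all bundles are disjoint. ◇

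**Size.** There are $O^*(J)$ agents and variables, and each variable is used by $O(1)$ agents. A reader uses no variables and has demand $2$. A clause agent uses at most three variables and has total utility at most $3$. A sweeper uses $O(\log q)$ variables, and both her demand and her utility for any independent set are $O(h\log q)$.

Thus the instance is $(O^*(1),O^*(q))$-bounded. It is constructed in polynomial time from the formulas and the advice. This completes the second composition and the proof of Theorem 3. ∎

## 5 Conclusion

Assuming $\mathsf{NP}\not\subseteq\mathsf{coNP/poly}$, we determined the exponent of the optimal bit size of a kernel for P-CFFA on $K_r$-free conflict graphs, for every fixed $r\ge3$ and every bound $n\le\eta^\beta$.

Two questions remain. First, if a kernel for Independent Set may increase the parameter freely, our results place the optimal exponent for the number of vertices only between $r-\frac32$ and $r-1$.

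Second, Rule 2 also applies to $\chi$-colorable conflict graphs, with $Y=\mathcal I$ and $\ell=\chi\eta$. It leaves at most $\chi\eta n$ jobs, compared with $\chi\eta n^2$ in [2]. Our lower bounds rely on graphs of large chromatic number, so they do not determine the optimal bit size in that setting.

## References

[1] J. Araújo, M. Bougeret, V. A. Campos, and I. Sau. Introducing lop-kernels: a framework for kernelization lower bounds. arXiv:2102.02484, 2021.

[2] S. Bandopadhyay, A. Banik, S. Gupta, P. Jain, A. Sahu, S. Saurabh, and P. Tale. Conflict and fairness in resource allocation. arXiv:2403.04265, 2024.

[3] É. Bonnet. Tight inapproximability of Max Independent Set in triangle-free graphs. arXiv:2608.06493, 2026.

[4] É. Bonnet, N. Bousquet, P. Charbit, S. Thomassé, and R. Watrigant. Parameterized complexity of Independent Set in $H$-free graphs. arXiv:1810.04620, 2018.

[5] D. Bradač. Off-diagonal Ramsey numbers. arXiv:2605.28793, 2026 (revised version, with exponent $s-1$).

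[6] N. Chiarelli, M. Krnc, M. Milanič, U. Pferschy, N. Pivač, and J. Schauer. Fair allocation of indivisible items with conflict graphs. arXiv:2003.11313, 2020.

[7] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[8] H. Dell and D. Marx. Kernelization of packing problems. In *SODA*, 2012.

[9] H. Dell and D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *Journal of the ACM*, 61(4), 2014.

[10] P. Erdős and G. Szekeres. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470, 1935.

[11] L. Fortnow and R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *Journal of Computer and System Sciences*, 77(1):91–106, 2011.

[12] D. Hermelin and X. Wu. Weak compositions and their applications to polynomial lower bounds for kernelization. In *SODA*, 2012.

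[13] T. Koana, C. Komusiewicz, and F. Sommer. Essentially tight kernels for (weakly) closed graphs. arXiv:2103.03914, 2021.

[14] S. Kratsch. Co-nondeterminism in compositions: a kernelization lower bound for a Ramsey-type problem. arXiv:1107.3704, 2011.
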